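\documentclass[a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Learning nonlocal regularization operators\\ without bounds on the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bilevel problem of learning a distance dependent weight in a nonlocal regularizer is studied. Holler and Kunisch proved existence of optimal weights under pointwise upper and lower bounds. Here both bounds are removed. In dimension $N\geq2$ the family of all distance dependent energies on a Lipschitz domain is shown to be relatively compact for Mosco convergence. Consequently the learning problem has a solution in the closure of this family, even without a penalty on the weight. Nonlinear forward operators are covered, and for injective linear ones the optimal value is not changed by passing to the closure. With an $L^1$ penalty the relaxed problem is determined explicitly in every dimension. Without a penalty the closure is described on boxes, and completely determined on rectangles.
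\end{abstract}

\section{Introduction}
The subject of this work is the choice of the weight $\sigma\geq0$ in the regularizer
\[
E_\sigma(u):=|u|_{\sigma,s}^2=\iint_{\Omega\times\Omega}\frac{|u(x)-u(y)|^2}{|x-y|^{N+2s}}\,\sigma(|x-y|)\dd x\dd y .
\]
Here $s\in(0,1)$, and $\Omega\subset\R^N$ is a bounded connected Lipschitz domain of diameter $d$. The norm and inner product of $L^2=L^2(\Omega)$ are denoted by $\|\cdot\|$ and $(\cdot,\cdot)$.

\paragraph{The learning problem}
Given a forward operator $S$, a ground truth $u^\dagger\in L^2$ and a measurement $y_\delta\in L^2$, Holler and Kunisch \cite{HK} consider
\begin{equation}\tag{BP}\label{BP}
\min_{\sigma\in W_{ad},\,u}\ \tfrac12\|u-u^\dagger\|^2+R(\sigma)\quad\text{subject to}\quad u\in\argmin_v\|S(v)-y_\delta\|^2+E_\sigma(v),
\end{equation}
where $W_{ad}=\{\sigma:\gamma_1\chi_{(0,\delta)}\le\sigma\le\gamma_2\}$ with $\gamma_1,\gamma_2,\delta>0$. They favor the penalty $R(\sigma)=\beta\int_0^d\sigma\dd r$, which we adopt, with $\beta\geq0$. They prove existence of solutions for linear $S$ \cite[Proposition 3.4]{HK}, for nonlinear $S$ under a stability hypothesis on the lower level problems \cite[Section 4.1]{HK}, and for the estimation of a convection term \cite[Section 4.3]{HK}. The bounds make the weights weak$^*$ compact and force the energy space to be $H^s(\Omega)$.

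We remove both bounds and obtain the following results.
\begin{enumerate}
\item If $N\geq2$, \emph{every} sequence of energies $E_{\sigma_n}$ has a Mosco convergent subsequence (Theorem \ref{thm:comp}).
\item If $N\geq2$ or $\beta>0$, the learning problem has a solution in the Mosco closure of the energies (Theorems \ref{thm:lin} and \ref{thm:nonlin}). For injective linear $S$ its value is the limit of the values of \eqref{BP} as $\gamma_1\to0$, $\gamma_2\to\infty$. Passing to the closure is necessary (Example \ref{ex:non}).
\item If $\beta>0$, the relaxed regularizers are a multiple of the Dirichlet integral plus a nonlocal term with a measure as weight. The price of the local term is infinite, proportional to its coefficient, or zero, according as $s<\frac12$, $s=\frac12$ or $s>\frac12$ (Proposition \ref{prop:pen}).
\item If $\beta=0$, constraints and boundary terms can appear. On a box the boundary terms reduce to a form of finite rank, which vanishes except in finitely many cases. On a rectangle we list the whole closure (Theorem \ref{thm:box}).
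\end{enumerate}
The case $N=1$, $\beta=\gamma_1=0$ is not covered, and we do not classify the boundary terms on general domains. We treat one training pair. For several pairs the energies are applied componentwise.

Section 2 contains the stability and compactness results. Sections 3 and 4 apply them to linear and to nonlinear forward operators. Section 5 is devoted to boxes.

\paragraph{Related work}
Bounds on finitely many regularization parameters are removed in \cite{DSV}. The closest work is \cite{DFKS}, from which we take the idea of extending a learning problem by Mosco limits. There the existence of the limits is a hypothesis, which is verified for denoising models with one real parameter, and function valued parameters are left open. Learning for nonlocal denoising is also studied in \cite{DDM}.

For weights bounded from above and below, convergence of the operators is characterized in \cite{BE}. Concentration of kernels at the origin is treated in \cite{BBM,P1,P2,FKV}. Limits consisting of a gradient term and a measure term are obtained on $\R^N$ in \cite{GS}, under an integral bound on the kernels. Exterior Dirichlet problems with convergent L\'evy symbols are studied in \cite{KRS}. Section 2.2 adapts the known methods of this literature, and we claim no novelty for them. Closure and representation problems for other families of Dirichlet forms are considered in \cite{M,CS,BD}. To our knowledge, Theorems \ref{thm:comp} and \ref{thm:box}, which assume no bound of any kind on the kernels, and the resulting existence theorems are new.

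\section{Nonlocal energy spaces}
\subsection{Preliminaries}
A \emph{closed form} is a lower semicontinuous quadratic form $F\colon L^2\to[0,\infty]$, not necessarily densely defined. We write $F(u,v)$ for the associated bilinear form. The space $\dom F$ is a Hilbert space with norm $(\|\cdot\|^2+F)^{1/2}$. Weak compactness in this space gives the following principle.
\begin{itemize}
\item[(W)] If $(u_k)$ is bounded in a closed subspace $Z$ of $\dom F$ and $u_k\to u$ in $L^2$, then $u\in Z$.
\end{itemize}
We write $F_n\to F$ for Mosco convergence. This means that $F(u)\le\liminf F_n(u_n)$ whenever $u_n\wto u$ in $L^2$, and that every $u$ has a \emph{recovery sequence} $u_n\to u$ in $L^2$ with $F_n(u_n)\to F(u)$. Let $G_Ff$ be the minimizer of $\|\cdot-f\|^2+F$. We use two standard facts, see \cite[Chapter 3]{A} and \cite{M}.
\begin{itemize}
\item[(M1)] $F\mapsto G_F$ is a bijection onto the self-adjoint operators $0\le G\le I$, and $F_n\to F$ if and only if $G_{F_n}\to G_F$ strongly. In particular, Mosco convergence is metrizable.
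\item[(M2)] An increasing sequence of closed forms converges to its supremum.
\end{itemize}

\begin{definition}
For $0<r\le d$ define a symmetric measure $J_r$ on $\Omega\times\Omega$ and a form $D_r$ by
\[
\iint g\dd J_r:=\frac1{r^2}\int_{\mathbb S^{N-1}}\int_{\Omega\cap(\Omega-r\theta)}g(x,x+r\theta)\dd x\dd\theta,\qquad D_r(u):=\iint|u(x)-u(y)|^2\dd J_r .
\]
Let $D_0(u):=c_N\|\nabla u\|^2$ on $H^1(\Omega)$, with $c_N=|\mathbb S^{N-1}|/N$, and $D_0:=\infty$ elsewhere. For a finite nonnegative measure $\mu$ on $[0,d]$ let $E_\mu(u):=\int D_r(u)\dd\mu(r)$.
\end{definition}
By polar coordinates, $E_\sigma=E_{\mu_\sigma}$ with $\mu_\sigma:=\sigma(r)r^{1-2s}\dd r$. We denote by $E_\infty$ the form which is $0$ on constants and $\infty$ elsewhere.

The forms $D_r$ do not increase under truncation, and $D_d=0$. The function $r\mapsto D_r(u)$ is continuous on $(0,d]$ for $u\in L^2$, and on $[0,d]$ for $u\in H^1(\Omega)$. Uniformly in $r$ we have the elementary bounds
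\begin{gather}
D_r(u)\le Cr^{-2}\|u\|^2,\qquad D_r(u)\le C\|u\|_{H^1}^2,\label{eq:bd}\\
D_r(\varphi u)\le2\|\varphi\|_\infty^2D_r(u)+C\min\{\operatorname{Lip}(\varphi)^2\|u\|^2,\ \|u\|_\infty^2\|\varphi\|_{H^1}^2\}.\label{eq:prod}
\end{gather}

\subsection{A stability property}
Let $\eta_\eps$ be a standard mollifier. The next proof uses Stein's mollification argument \cite{B,P2}.

\begin{lemma}\label{lem:lsc}
Let $\mu_n$ be finite measures on $[0,d]$ converging vaguely to $\mu$ on a relatively open set $I$, and let $u_n\wto u$ in $L^2$. Then
\[
\int_ID_r(u)\dd\mu\le\liminf E_{\mu_n}(u_n).
\]
If the right hand side is finite and $\mu_n(O)\to\infty$ for every neighborhood $O$ of a point $r_0$, then $D_{r_0}(u)=0$.
\end{lemma}
\begin{proof}
Extend all functions by zero. Let $g_n^\eps(r)$ and $g^\eps(r)$ be the energies $D_r$ of $\eta_\eps*u_n$ and $\eta_\eps*u$, computed on $\Omega^\eps:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\eps\}$ in place of $\Omega$. By Jensen's inequality, $g_n^\eps(r)\le D_r(u_n)$. The function $g^\eps$ is continuous on $[0,d]$, and $g_n^\eps\to g^\eps$ uniformly, because $\eta_\eps*u_n\to\eta_\eps*u$ in $C^1(\R^N)$. Hence both assertions hold with $g^\eps(r)$ in place of $D_r(u)$. Since $D_r(u)\le\liminf_{\eps\to0}g^\eps(r)$, Fatou's lemma finishes the proof.
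\end{proof}

In particular, $E_\mu$ is closed. The following lemma is proved by the usual translation argument, compare \cite[Theorem A.4]{BGPR}.

\begin{lemma}\label{lem:dens}
Let $\mu$ be finite. Every $u\in\dom E_\mu$ is a limit in $\dom E_\mu$ of restrictions of functions in $C_c^\infty(\R^N)$ supported in any prescribed neighborhood of $\supp u$.
\end{lemma}
\begin{proof}
By \eqref{eq:prod} and a partition of unity we may assume that $u$ has small support. Since $\Omega$ is Lipschitz, there are then $r_1>0$ and a truncated open cone $\Gamma\subset B(0,r_1)$ with vertex $0$ such that $x+\Gamma\subset\Omega$ for all $x\in\Omega$ within distance $2r_1$ of $\supp u$. Extend $u$ by zero. For $z\in\Gamma$ we have $D_r(u(\cdot+z))\le D_r(u)$ if $r\le r_1$, and $D_r(u(\cdot+z))\le Cr_1^{-2}\|u\|^2$ otherwise. Average these translates against mollifiers supported in $\Gamma\cap B(0,\eps)$. The averages are smooth, bounded in $\dom E_\mu$, and tend to $u$ in $L^2$. Now apply (W).
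\end{proof}

\begin{proposition}[Stability]\label{prop:stab}
If $\mu_n\wto^*\mu$ on $[0,d]$, then $E_{\mu_n}\to E_\mu$. If $\mu_n(O)\to\infty$ for every neighborhood $O$ of $0$, then $E_{\mu_n}\to E_\infty$.
\end{proposition}
\begin{proof}
Lemma \ref{lem:lsc} gives the second assertion and the lower bound in the first. For smooth $u$ we have $E_{\mu_n}(u)\to E_\mu(u)$. Lemma \ref{lem:dens} and a diagonal argument give recovery sequences for all $u$.
\end{proof}

\subsection{Arbitrary distance dependent weights}
In this subsection $N\geq2$. Put
\[
\rho(x):=\max_{y\in\bar\Omega}|x-y|,\qquad\Omega_r:=\{x\in\Omega:\rho(x)>r\}.
\]
The function $\rho$ is $1$-Lipschitz and $\rho^2$ is strictly convex, so the level sets of $\rho$ are null sets. Since $\Omega$ is open and connected, $x\in\Omega$ lies in $\Omega_r$ if and only if $|x-y|=r$ for some $y\in\Omega$. The marginals of $J_r$ have the density $m_r(x):=r^{-2}|\{\theta:x+r\theta\in\Omega\}|$, which is lower semicontinuous in $(r,x)$ and positive on $\Omega_r$. We have
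\begin{equation}\label{eq:deg}
D_r(w)=2\int_\Omega m_rw^2\dd x-2\iint w(x)w(y)\dd J_r .
\end{equation}

\begin{lemma}\label{lem:rig}
If $D_r(u)=0$, then $u$ is locally constant on $\Omega_r$, and $D_t(u)=0$ for all $t\geq r$.
\end{lemma}
\begin{proof}
We may assume $r>0$. The function $u^\eps=\eta_\eps*u$ satisfies $u^\eps(x)=u^\eps(y)$ for all $x,y\in\Omega^\eps$ with $|x-y|=r$. Varying $x$ on the sphere around $y$ shows that $\nabla u^\eps(x)$ is parallel to $x-y$. Varying $y$ then gives $\nabla u^\eps(x)=0$. Letting $\eps\to0$ proves the first claim. Consequently $u(x)-u(y)$ is locally constant on $\{|x-y|\geq r\}$ and vanishes where $|x-y|=r$. Thus $\{|x-y|\geq r,\ u(x)\neq u(y)\}$ is an open and closed proper subset of $\Omega\times\Omega$, hence empty.
\end{proof}

\begin{lemma}\label{lem:sph}
Let $w_n\wto0$ in $L^2$, $g\in C(\bar\Omega\times\bar\Omega)$ and $\eps>0$. Then $\iint g(x,y)w_n(x)w_n(y)\dd J_r\to0$ uniformly for $r\in[\eps,d]$.
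\end{lemma}
\begin{proof}
The integral is bounded by $C\eps^{-2}\|g\|_\infty\|w_n\|^2$, so by the Stone--Weierstrass theorem we may take $g=g_1(x)g_2(y)$. By Plancherel's theorem it is then bounded by
\[
C\eps^{-2}\int_{\R^N}|\widehat{g_1w_n}(\xi)|\,|\widehat{g_2w_n}(\xi)|\,\Big|\int_{\mathbb S^{N-1}}e^{ir\theta\cdot\xi}\dd\theta\Big|\dd\xi .
\]
The first two factors are bounded in $L^2$ and tend to zero in $L^2_{loc}$. The third is bounded and tends to zero as $r|\xi|\to\infty$, because $N\geq2$.
\end{proof}

\begin{definition}
Let $r_0\in[0,d]$ and let $\mu$ be a locally finite measure on $[0,r_0)$. A sequence of finite measures $\mu_n$ on $[0,d]$ has \emph{type} $(\mu,r_0)$ if $\mu_n\to\mu$ vaguely on $[0,r_0)$ and, in case $r_0<d$, $\mu_n(O)\to\infty$ for every neighborhood $O$ of $r_0$. We set
\[
E_{\mu,r_0}(u):=\int_{[0,r_0)}D_r(u)\dd\mu\quad\text{if }D_{r_0}(u)=0,\qquad E_{\mu,r_0}(u):=\infty\quad\text{otherwise}.
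\]
We let $T_{r_0}$ be the space of all $u\in H^1(\Omega)$ with $D_t(u)=0$ for some $t<r_0$, and $T_0$ the space of constants.
\end{definition}
Every sequence has a subsequence which has a type. Indeed, arrange that $\mu_n([0,t])$ converges in $[0,\infty]$ for all rational $t\in[0,d]$, let $r_0$ be the supremum of those $t$ for which the limit is finite (zero if there are none), and use vague compactness on $[0,r_0)$.

\begin{theorem}[Compactness]\label{thm:comp}
Let $N\geq2$. For arbitrary finite measures $\mu_n$ on $[0,d]$, the sequence $(E_{\mu_n})$ has a Mosco convergent subsequence. If $(\mu_n)$ has type $(\mu,r_0)$, every limit $F$ satisfies $F\geq E_{\mu,r_0}$, with equality on the closure of $T_{r_0}$ in $\dom E_{\mu,r_0}$.
\end{theorem}
\begin{proof}
We may assume that $(\mu_n)$ has type $(\mu,r_0)$ and that $G_n:=G_{E_{\mu_n}}$ converges in the weak operator topology. Let $f\in L^\infty(\Omega)$ and $u_n:=G_nf\wto u$. By (M1) and density, it suffices to show that $u_n\to u$ in $L^2$. We have $E_{\mu_n}(u_n)\le\|f\|^2$ and, by truncation, $|u_n|\le\|f\|_\infty$. It is therefore enough to prove local convergence on an open set of full measure.

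\emph{Step 1: the case $r_0=0$ or $\mu(\{0\})>0$.} Here $\liminf_n\mu_n([0,\eps))\geq c>0$ for all $\eps>0$. Hence there are $r_n\to0$ with $D_{r_n}(u_n)\le C$. Since $N\geq2$, we have $\int_{\mathbb S^{N-1}}(1-\cos\theta\cdot\xi)\dd\theta\geq c\min(1,|\xi|^2)$. For $\varphi\in C_c^\infty(\Omega)$ and large $n$, \eqref{eq:prod} thus gives
\[
\int\min(|\xi|^2,r_n^{-2})\,|\widehat{\varphi u_n}|^2\dd\xi\le C_\varphi .
\]
Therefore $\varphi u_n\to\varphi u$ in $L^2$. This case is a variant of the compactness theorem in \cite{P1}. In Steps 2 and 3 we assume $r_0>0$ and $\mu(\{0\})=0$.

\emph{Step 2: convergence on $\Omega_{r_0}$.} This set is empty if $r_0=d$. Otherwise there are $r_n\to r_0$ with $D_{r_n}(u_n)\to0$. By Lemma \ref{lem:lsc}, also $D_{r_n}(u)\to D_{r_0}(u)=0$. From \eqref{eq:deg} and Lemma \ref{lem:sph} we obtain $\int m_{r_n}|u_n-u|^2\dd x\to0$. On each compact subset of $\Omega_{r_0}$ the functions $m_{r_n}$ are eventually bounded away from zero.

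\emph{Step 3: convergence on $\{\rho<r_0\}$.} Fix $0<t<r_0$ and $\varphi:=(t-\rho)^+$. Then $D_r(\varphi^2w)=0$ for all $w$ and all $r\geq t$. Choose $\chi\in C_c([0,r_0))$ with $0\le\chi\le1$ and $\chi=1$ on $[0,t]$. Then $\nu_n:=\chi\mu_n\wto^*\nu:=\chi\mu$, and $E_\nu(u)<\infty$. Let $v_n\to u$ be a recovery sequence for $E_{\nu_n}\to E_\nu$, and put $w_n:=u_n-v_n$ and $z_n:=\varphi^2w_n$. Then $z_n\wto0$, and $E_{\mu_n}(z_n)=E_{\nu_n}(z_n)\le C$ by \eqref{eq:prod}.

For every $\lambda\in\R$ we have $\liminf E_{\nu_n}(v_n+\lambda z_n)\geq E_\nu(u)$, so that $\liminf2\lambda E_{\nu_n}(v_n,z_n)\geq-C\lambda^2$. Hence $E_{\nu_n}(v_n,z_n)\to0$. The optimality condition for $u_n$ gives $(u_n-f,z_n)+E_{\nu_n}(u_n,z_n)=0$, and $(v_n-f,z_n)\to0$. Consequently
\[
\|\varphi w_n\|^2+E_{\nu_n}(w_n,\varphi^2w_n)\to0 .
\]
Now $D_r(w_n,\varphi^2w_n)=D_r(\varphi w_n)-b_n(r)$, where
\[
b_n(r)=\iint|\varphi(x)-\varphi(y)|^2w_n(x)w_n(y)\dd J_r\quad(r>0),\qquad b_n(0)=c_N\|w_n\nabla\varphi\|^2 .
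\]
The functions $b_n$ are uniformly bounded, and they tend to zero uniformly on $[\eps,d]$ by Lemma \ref{lem:sph}. Thus $\limsup\|\varphi w_n\|^2\le C\nu([0,\eps])$ for every $\eps>0$. Since $\nu(\{0\})=0$, we get $\varphi u_n\to\varphi u$. This proves compactness.

\emph{Step 4: the limit.} Lemma \ref{lem:lsc}, applied to recovery sequences, gives $F\geq E_{\mu,r_0}$. For $u\in T_{r_0}$ the function $r\mapsto D_r(u)$ is continuous and, by Lemma \ref{lem:rig}, compactly supported in $[0,r_0)$. Hence $F(u)\le\lim E_{\mu_n}(u)=E_{\mu,r_0}(u)$. Lower semicontinuity of $F$ extends this inequality to the closure of $T_{r_0}$.
\end{proof}

\begin{example}\label{ex:ball}
The inequality $F\geq E_{\mu,r_0}$ can be strict. On the unit ball take $\mu_n=\delta_0+M_n\delta_{r_n}$, where $r_n\uparrow2$ and $M_nJ_{r_n}$ is a probability measure. The type is $(\delta_0,d)$. By rotation invariance, $M_nJ_{r_n}$ tends to the uniform distribution on antipodal pairs of boundary points. The trace inequality on spheres gives $M_nD_{r_n}(u)\le C\|u\|\|u\|_{H^1}$. It follows that
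\[
F(u)=D_0(u)+\frac1{|\partial\Omega|}\int_{\partial\Omega}|u(x)-u(-x)|^2\dd S(x).
\]
\end{example}

\section{Linear case}
\subsection{Problem setting}
Let $N\geq1$ and $S\in\mathcal L(L^2)$. Put $W:=\{\sigma\in L^\infty((0,d)):\sigma\geq0\}$, and let $\cE$ be the Mosco closure of $\{E_\sigma:\sigma\in W\}$. For $F\in\cE$ set
\[
\bar R(F):=\inf\{\liminf R(\sigma_n):\sigma_n\in W,\ E_{\sigma_n}\to F\}.
\]
By (M1) this infimum is attained and $\bar R$ is lower semicontinuous. The relaxed learning problem is
\begin{equation}\tag{RP}\label{RP}
\min_{F\in\cE,\,u}\ \tfrac12\|u-u^\dagger\|^2+\bar R(F)\quad\text{subject to}\quad u\in\argmin_{v\in L^2}\|Sv-y_\delta\|^2+F(v).
\end{equation}
For $\sigma\in W_{ad}$ we have $\dom E_\sigma=H^s(\Omega)$ \cite[Lemma 2.1]{HK}, so the lower level problem is then that of \cite{HK}.

\subsection{Preliminaries}
For $\beta>0$ and a finite measure $\mu$ let $R(\mu):=\beta\int r^{2s-1}\dd\mu$, where $0^{2s-1}$ means $\infty$, $1$, $0$ for $s<\frac12$, $s=\frac12$, $s>\frac12$, respectively. Then $R(\mu_\sigma)=R(\sigma)$.

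\begin{proposition}\label{prop:pen}
All forms $E_\mu$ and $E_{\mu,r_0}$ belong to $\cE$. If $\beta>0$, the sublevel sets of $\bar R$ are compact, and
\[
\bar R(F)=\min\{R(\mu):E_\mu=F\}\quad\text{for }F\neq E_\infty ,
\]
with $\min\emptyset=\infty$. Moreover, $\bar R(E_\infty)=0$ if $s>\frac12$, and $\bar R(E_\infty)=\infty$ otherwise.
\end{proposition}
\begin{proof}
Given a finite $\mu$, move its mass in $[0,\eps]$ to the point $\eps$. The resulting measures $\mu^\eps$ satisfy $\mu^\eps\wto^*\mu$ and $\limsup R(\mu^\eps)\le R(\mu)$. Each $\mu^\eps$ is a weak$^*$ limit of bounded densities supported in $[\eps,d]$, along which $R$ converges. By Proposition \ref{prop:stab}, $E_\mu\in\cE$ and $\bar R(E_\mu)\le R(\mu)$. The form $E_{\mu,r_0}$ is the increasing limit of the energies of the measures $\mu|_{[0,r_0-1/k)}+k\delta_{r_0}$, so it lies in $\cE$. In particular $E_{k\delta_0}\to E_\infty$, whence $\bar R(E_\infty)=0$ for $s>\frac12$.

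Conversely, let $\beta>0$ and let $R(\sigma_n)$ converge to a finite limit. Then $\mu_{\sigma_n}([\eps,d])$ is bounded for every $\eps>0$. Along a subsequence, either $\mu_{\sigma_n}\wto^*\mu$, or $s>\frac12$ and the mass of every neighborhood of $0$ tends to infinity. In the first case $E_{\sigma_n}\to E_\mu$ and $R(\mu)\le\lim R(\sigma_n)$, because $r^{2s-1}$ is lower semicontinuous. In the second case $E_{\sigma_n}\to E_\infty$. This proves the formulas and, with a diagonal argument, compactness.
\end{proof}

\subsection{Existence of solutions}
\begin{theorem}[Existence of solutions]\label{thm:lin}
Let $N\geq2$ or $\beta>0$. Then \eqref{RP} has a solution. If $S$ is injective, the following statements also hold.
\begin{enumerate}
\item[i)] The value of \eqref{RP} equals the infimum of \eqref{BP} with $W$ in place of $W_{ad}$. It is also the limit of the values of \eqref{BP} as $\gamma_1\to0$ and $\gamma_2\to\infty$.
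\item[ii)] Every minimizing sequence $(\sigma_n,u_n)$ of \eqref{BP} over $W$ has a subsequence with $E_{\sigma_n}\to F$ and $u_n\to u$ strongly in $L^2$, where $(F,u)$ solves \eqref{RP}.
\end{enumerate}
\end{theorem}
\begin{proof}
The weight $r^{N+2s}$ has the energy $P(v)=2|\Omega|\,\|v-v_\Omega\|^2$, where $v_\Omega$ is the mean of $v$. The lower level functional for $F=P$ is coercive if $S1\neq0$. If $S1=0$, it is invariant under addition of constants and coercive modulo constants. Hence \eqref{RP} has a feasible point of finite cost.

Let $(F_n,u_n)$ be a minimizing sequence. By Theorem \ref{thm:comp} or Proposition \ref{prop:pen} we may assume $F_n\to F\in\cE$, and also $u_n\wto u$. For any $v$ with recovery sequence $(v_n)$,
\begin{multline}\label{eq:closed}
\|Su-y_\delta\|^2+F(u)\le\liminf\big(\|Su_n-y_\delta\|^2+F_n(u_n)\big)\\
\le\lim\big(\|Sv_n-y_\delta\|^2+F_n(v_n)\big)=\|Sv-y_\delta\|^2+F(v).
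\end{multline}
So $(F,u)$ is feasible, and it is optimal by lower semicontinuity of the cost.

i) Let $(F,u)$ be optimal. Since $S1\neq0$, the form $\|S\cdot\|^2+\eps P$ is coercive for $\eps>0$. Let $u_\eps$ be the lower level solution for $F+\eps P$. Comparison with $u$ shows that $P(u_\eps)\le P(u)$, and that $(u_\eps)$ is a minimizing family for $\|S\cdot-y_\delta\|^2+F$ as $\eps\to0$. Thus $(u_\eps)$ is bounded. As $S$ is injective, $u$ is the only minimizer, so $u_\eps\wto u$. Together with $P(u_\eps)\le P(u)$ this gives $u_\eps\to u$.

Choose $\sigma_n\in W$ with $E_{\sigma_n}\to F$ and $R(\sigma_n)\to\bar R(F)$. Adding sufficiently small constants and using Proposition \ref{prop:stab}, we may assume $\operatorname{ess\,inf}\sigma_n>0$. Let $u_{n,\eps}$ be the lower level solution for $\sigma_n+\eps r^{N+2s}$. For fixed $\eps$ these functions are bounded. As in \eqref{eq:closed}, $u_{n,\eps}\wto u_\eps$ and the minimal values converge. Each of the three summands of the functional satisfies a lower limit inequality, so each converges. In particular $P(u_{n,\eps})\to P(u_\eps)$, and thus $u_{n,\eps}\to u_\eps$.

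As $n\to\infty$ and then $\eps\to0$, the cost of $(\sigma_n+\eps r^{N+2s},u_{n,\eps})$ therefore tends to the value of \eqref{RP}. Each of these weights belongs to $W_{ad}$ once $\gamma_1$ is small and $\gamma_2$ is large. The opposite inequality follows from $\bar R(E_\sigma)\le R(\sigma)$.

ii) By i), $(E_{\sigma_n},u_n)$ is a minimizing sequence for \eqref{RP}, so the existence argument applies to it. Both summands of the cost are lower semicontinuous and their sum converges to the minimum. Hence $\|u_n-u^\dagger\|\to\|u-u^\dagger\|$, and the convergence is strong.
\end{proof}

\begin{example}\label{ex:non}
The infimum over $W$ need not be attained. In the setting of Theorem \ref{thm:lin} let $S=I$, and let $\beta=0$ or $s>\frac12$. Take $u^\dagger\in C_c^\infty(\Omega)$ positive on a ball $B\Subset\Omega$ and zero elsewhere, and $y_\delta=u^\dagger-c_N\Delta u^\dagger$. Then $(D_0,u^\dagger)$ is feasible with cost zero. Suppose that $u^\dagger$ were the lower level solution for some $\sigma\in W$. Testing its optimality condition with $0\le v\in C_c^\infty(\Omega\setminus\bar B)$ gives $\sigma(|x-y|)=0$ a.e.\ on $B\times(\Omega\setminus\bar B)$. These distances include $(0,\operatorname{diam}B)$. Hence $E_\sigma(u^\dagger)=0$, which forces $y_\delta=u^\dagger$, a contradiction.
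\end{example}

\subsection{Optimality conditions}
\begin{proposition}
Let $\beta>0$ and let $(E_\mu,u)$ solve \eqref{RP}, with $\bar R(E_\mu)=R(\mu)$. Assume that $\|S\cdot\|^2+E_\mu$ is coercive on $L^2$, and let $q\in\dom E_\mu$ solve
\[
(Sq,Sv)+E_\mu(q,v)=-(u-u^\dagger,v)\quad\text{for all }v\in\dom E_\mu .
\]
Then $g(r):=\beta r^{2s-1}+D_r(u,q)$ is nonnegative on $(0,d]$ and vanishes on $\supp\mu\setminus\{0\}$.
\end{proposition}
\begin{proof}
Take $\nu=\delta_r$ with $r>0$, or $\nu=-\mu|_{[\eps,d]}$. Then $E_{\mu+t\nu}$, $0\le t\le1$, is an admissible bounded perturbation of $E_\mu$. Differentiating the lower level equation and using the equation for $q$, we find that the cost, with penalty $R(\mu+t\nu)$, has right derivative $\int g\dd\nu$ at $t=0$. This number is nonnegative, and $g$ is continuous on $(0,d]$.
\end{proof}

\section{Nonlinear case}
Some nonlinear forward operators are not defined on $L^2$. We therefore allow a lower bound $\sigma\geq\sigma_0:=\gamma_1\chi_{(0,\delta)}$ with $\gamma_1\geq0$. In this section $\cE$ and $\bar R$ are formed with these weights only. Let $X=L^2(\Omega)^k$ if $\gamma_1=0$, and $X=H^s(\Omega)^k$ if $\gamma_1>0$. For constants $-\infty\le u_{\min}<u_{\max}\le\infty$ let
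\[
U_{ad}:=\{u\in X:u_{\min}\le u_i\le u_{\max},\ 1\le i\le k\}.
\]
Given $S\colon U_{ad}\to L^2$, put $\Lambda(u):=\|S(u)-y_\delta\|^2$. We consider \eqref{RP} with the lower level problem $\min_{U_{ad}}(\Lambda+F)$. Our hypothesis does not involve the weights.
\begin{itemize}
\item[(H)] If $u_n\in U_{ad}$ and $u_n\wto u$ in $X$, then $\Lambda(u)\le\liminf\Lambda(u_n)$. If in addition $u_n\to u$ in $L^2$, then $\Lambda(u_n)\to\Lambda(u)$.
\end{itemize}

\begin{theorem}[Existence of solutions]\label{thm:nonlin}
Assume (H), and let $N\geq2$ or $\beta>0$ or $\gamma_1>0$. Then \eqref{RP} has a solution of finite cost if and only if the lower level problem is solvable for at least one $F\in\cE$ with $\bar R(F)<\infty$.
\end{theorem}
\begin{proof}
Necessity is clear. By passing to the limit along recovery sequences, we see that every $F\in\cE$ satisfies $F\geq E_{\sigma_0}$ and does not increase under truncation. In particular $\|v\|_X^2\le C(\|v\|^2+F(v))$, by \cite[Lemma 2.1]{HK} if $\gamma_1>0$.

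Let $(F_n,u_n)$ be a minimizing sequence. We may assume $F_n\to F$. For $N\geq2$ or $\beta>0$ this follows as before. For $\gamma_1>0$ it follows from (M1), because $(G_{F_n}f)$ is bounded in $H^s(\Omega)$. Comparison with a constant in $U_{ad}$ shows that $F_n(u_n)$ is bounded. Hence we may assume $u_n\wto u\in U_{ad}$ in $X$.

Let $v\in U_{ad}$ with $F(v)<\infty$. Truncating a recovery sequence for $v$ gives a recovery sequence $(v_n)$ in $U_{ad}$. It is bounded in $X$, so $\Lambda(v_n)\to\Lambda(v)$ by (H). Thus \eqref{eq:closed} holds with $\Lambda$ as discrepancy. So $(F,u)$ is feasible, and it is optimal by lower semicontinuity.
\end{proof}

\begin{remark}
For the convection problem of \cite[Section 4.3]{HK}, the operator $S$ is continuous on a space $L^q(\Omega)^N$ into which $H^s(\Omega)^N$ embeds compactly. So (H) holds for $\gamma_1>0$. If both bounds are kept, then $\sigma\mapsto E_\sigma$ is weak$^*$ continuous on $W_{ad}$ by Proposition \ref{prop:stab}. Under (H), the proof then yields a solution of \eqref{BP} itself whenever it is feasible, for any weak$^*$ lower semicontinuous $R\geq0$.
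\end{remark}

\section{The closure on a box}
Let $\Omega=\prod_{i=1}^N(-L_i,L_i)$ with $N\geq2$, and let $\cE$ be as in Section 3. Here $\rho(x)^2=\sum_i(|x_i|+L_i)^2$.

Let $r_0<d$ and $D_{r_0}(u)=0$. By Lemma \ref{lem:rig}, $u$ has a constant value $c_A(u)$ on the connected set $\Omega_{r_0}\cap O_A$, where $O_A$ is the closed orthant containing the vertex $A$. Since $D_t(u)=0$ for $t$ near $d$, we have $c_A=c_{-A}$. Moreover, $c_A=c_{A'}$ if $AA'$ is an edge of the box whose midpoint satisfies $\rho>r_0$. We call an edge \emph{critical} if its midpoint satisfies $\rho=r_0$. For an edge in direction $i$ this means $r_0^2=d^2-3L_i^2$.

\begin{theorem}\label{thm:box}
Let $(\mu_n)$ have type $(\mu,r_0)$ and let $E_{\mu_n}\to F$. Then $F=E_{\mu,r_0}+Q$, where $Q$ is a $[0,\infty]$-valued quadratic form of the jumps $c_A(u)-c_{A'}(u)$ along the critical edges. In particular, $F=E_{\mu,r_0}$ for all but at most $N$ values of $r_0$.

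If $N=2$ and $L_1\geq L_2$, then $\cE$ consists exactly of the forms $E_{\mu,r_0}$, $0\le r_0\le d$, and the forms
\[
E_{\mu,r_*}(u)+\lambda\,|c_{(L_1,L_2)}(u)-c_{(L_1,-L_2)}(u)|^2,\qquad r_*=(4L_1^2+L_2^2)^{1/2},\quad0<\lambda\le\infty .
\]
\end{theorem}

In view of Theorem \ref{thm:comp}, we have to find the closure of $T_{r_0}$. The hard case is $r_0=d$, where $\mu$ may be arbitrarily singular near $d$. We write $\lesssim$ and $\approx$ for estimates up to constants.

\subsection{Preliminaries}
\begin{lemma}\label{lem:bilip}
If $\Phi$ is a bi-Lipschitz map of $\Omega$ onto itself, then $D_r(u\circ\Phi)\le C(D_r(u)+\|u\|^2)$ for all $r\in[0,d]$. The constant depends only on $\Omega$ and the bi-Lipschitz constant.
\end{lemma}
\begin{proof}
Only small $r>0$ need attention. On the unit cube $m_{1/4}$ is bounded below, and the variance of $u$ is at most $CD_{1/4}(u)$. Otherwise there would be $u_n$ of mean zero and norm one with $D_{1/4}(u_n)\to0$. Then $u_n\wto0$ by Lemma \ref{lem:rig}, contradicting \eqref{eq:deg} and Lemma \ref{lem:sph}.

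Cover $\Omega$ with bounded overlap by cubes of side $4r$ contained in $\Omega$, such that any two points at distance less than $r$ share a cube. Scaling and summation give
\[
r^{-N}\iint_{|x-y|<r}|u(x)-u(y)|^2\dd x\dd y\lesssim r^2D_r(u).
\]
Therefore $v:=(\eta_r*(u\chi_\Omega))/(\eta_r*\chi_\Omega)$ satisfies $r^{-2}\|u-v\|^2+\|\nabla v\|^2\lesssim D_r(u)$. Apply the first bound in \eqref{eq:bd} to $(u-v)\circ\Phi$ and the second to $v\circ\Phi$.
\end{proof}

Fix opposite vertices $A$ and $B=-A$. Call $a(x):=d-\rho(x)$ the \emph{depth} of $x$. For a small $a_0>0$ let $U_A:=\{x\in\Omega\cap O_A:a(x)<a_0\}$, and define $U_B$ likewise. On $U_A$ we have $a(x)=d-|x-B|\approx|x-A|$. With $\theta=(x-A)/|x-A|$, the map $x\mapsto a(x)\theta$ is bi-Lipschitz onto a truncated orthant. We use $(a,\theta)$ as polar coordinates.

The smooth function $|x-y|-|x-B|-|A-y|+d$ vanishes for $x=A$ and for $y=B$. Hence
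\begin{equation}\label{eq:depth}
|x-y|=d-a(x)-a(y)+O\big(a(x)a(y)\big)\quad\text{on }U_A\times U_B .
\end{equation}
Let $r=d-h$ with $h$ small, and call two points of $\Omega$ at distance $r$ \emph{neighbors}. Neighbors have depth less than $h$, and the neighbors of points of $U_A$ lie in $U_B$. Let $x\in U_A$ with $a(x)<h$, and let $y_x$ be its neighbor on the segment $[x,B]$. Since $A-B$ points into the interior of the box, we have $B(y_x,c_0(h-a(x)))\subset\Omega$ with a fixed $c_0>0$. By \eqref{eq:depth}, all neighbors of $x$ have depth at most $2(h-a(x))$. Therefore
\begin{equation}\label{eq:m}
m_r(x)\approx(h-a(x))_+^{N-1}\quad\text{on }U_A\cup U_B .
\end{equation}
The next lemma shows that $D_r$ also controls pairs which are neighbors only up to the error in \eqref{eq:depth}.

\begin{lemma}\label{lem:near}
For $K\geq1$ there are $C_K,h_K>0$ with the following property. Let $0<h\le h_K$, and let $\pi$ be a measure on $U_A\times U_B$ which is concentrated on $\{|a(x)+a(y)-h|\le Ka(x)a(y)\}$ and whose marginals have densities at most $K(h-a)_+^{N-1}$. Then
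\[
\iint|u(x)-u(y)|^2\dd\pi\le C_KD_{d-h}(u)\quad\text{for all }u\in L^2 .
\]
\end{lemma}
\begin{proof}
Constants may depend on $K$. Let $r=d-h$, $0<p<h$ and $q=h-p$. Put
\[
X_p:=\{x\in U_A:|a(x)-p|<K_2pq\},\qquad Y_p:=\{y\in U_B:|a(y)-q|<K_1pq\}.
\]
Here $K_1=4K+3$, and $K_2\geq K_1$ is so large that, by \eqref{eq:depth}, all neighbors of points of $Y_p$ lie in $X_p$. For small $h$ we have $a\approx p$ and $m_r\approx q^{N-1}$ on $X_p$. Likewise $m_r\approx p^{N-1}$ on $Y_p$, and $|X_p|\approx p^Nq$. Let
\[
e(p):=\iint_{X_p\times\Omega}|u(x)-u(y)|^2\dd J_r .
\]

\emph{Step 1.} Call $(x,x')\in X_p\times X_p$ good if $|x-x'|\geq c_1p$ and $|a(x)-a(x')|\le c_2pq$. We claim that for every $c_1>0$ there is $c_2>0$ such that
\begin{equation}\label{eq:good}
\iint_{\text{good}}|u(x)-u(x')|^2\dd x\dd x'\lesssim p^Nq^{2-N}e(p).
\end{equation}
Let $\Pi$ be the bisecting hyperplane of a good pair. Then $\operatorname{dist}(x,\Pi)\lesssim p$, and
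\[
\operatorname{dist}(B,\Pi)=\frac{\big||B-x|^2-|B-x'|^2\big|}{2|x-x'|}\le\frac{dc_2}{c_1}\,q .
\]
So $[x,B]$ makes an angle $O(h)$ with $\Pi$, and $\operatorname{dist}(y_x,\Pi)\le(dc_2/c_1+Ch)q$. If $c_2$ and $h$ are small, the $(N-2)$-sphere $\partial B(x,r)\cap\Pi$ therefore meets $B(y_x,c_0q/4)$, while $B(y_x,c_0q/2)\subset\Omega$. Hence the set $Z(x,x')$ of common neighbors satisfies $\mathcal H^{N-2}(Z(x,x'))\gtrsim q^{N-2}$.

On $Z(x,x')$ the Jacobian of $y\mapsto(|y-x|,|y-x'|)$ is $\sin\phi$, where $\phi$ is the angle between $x-y$ and $x'-y$. We have $\sin\phi\le|x-x'|/r\lesssim p$. With $S_y:=\partial B(y,r)\cap X_p$, the coarea formula gives
\begin{multline*}
\iint_{X_p\times X_p}|u(x)-u(x')|^2\,\frac{\mathcal H^{N-2}(Z(x,x'))}{\sin\phi}\dd x\dd x'\\
=\int_\Omega\iint_{S_y\times S_y}|u(x)-u(x')|^2\dd S(x)\dd S(x')\dd y\lesssim p^{N-1}e(p).
\end{multline*}
For the last inequality we inserted $u(y)$ and used $\mathcal H^{N-1}(S_y)\lesssim p^{N-1}$. This proves \eqref{eq:good}.

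\emph{Step 2.} Partition the range of $\theta$ into finitely many pieces of positive measure, so small that for any two pieces there is a third at positive distance from both. Divide the depth interval of $X_p$ into boundedly many equal intervals of length at most $c_2pq/2$. This splits $X_p$ into boundedly many cells of measure $\approx|X_p|$.

Link two cells if their depth intervals are equal or adjacent and their angular pieces have positive distance. The resulting graph is connected. Linked cells consist of good pairs, for a $c_1$ depending only on the angular partition. By \eqref{eq:good} and the triangle inequality, the mean $\bar u$ of $u$ on $X_p$ satisfies
\[
q^{N-1}\int_{X_p}|u-\bar u|^2\dd x\lesssim e(p).
\]
Comparing each $y\in Y_p$ with its neighbors gives $p^{N-1}\int_{Y_p}|u-\bar u|^2\dd y\lesssim e(p)$ as well. By the bound on the marginals,
\begin{equation}\label{eq:loc}
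\iint_{X_p\times Y_p}|u(x)-u(y)|^2\dd\pi\lesssim e(p).
\end{equation}

\emph{Step 3.} Integrate \eqref{eq:loc} over $(0,h)$ against $\mathrm dp/(pq)$. For $\pi$-almost every pair we have $a(y)\le2(h-a(x))$. Hence $(x,y)\in X_p\times Y_p$ whenever $|p-a(x)|\le a(x)(h-a(x))$, and these $p$ form a set of measure $\gtrsim1$. Conversely, $x\in X_p$ implies $p\approx a(x)$ and $q\approx h-a(x)$. So for fixed $x$ the set of such $p$ has measure $\lesssim1$. The assertion follows from Fubini's theorem.
\end{proof}

\subsection{A density result}
\begin{proposition}\label{prop:dense}
The closure of $T_{r_0}$ in $V:=\dom E_{\mu,r_0}$ contains the space $V^0$ of all $u\in V$ whose jumps along the critical edges vanish.
\end{proposition}
\begin{proof}
For $r_0\le d/2$ the space $V$ consists of constants, so let $r_0>d/2$. Let $Z$ be the closure in $V$ of the functions vanishing on $\Omega_t$ for some $t<r_0$. Then $Z\subset\overline{T_{r_0}}$. Indeed, for such a function take $t<t'<r_0$ and apply Lemma \ref{lem:dens} to $\mu|_{[0,t']}$, with approximations vanishing on $\Omega_{t'}$. By truncation and (W), it suffices to treat bounded $u\in V^0$.

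\emph{Step 1: the case $r_0<d$.} Choose $t<r_0$ such that no midpoint of an edge has $\rho\in[t,r_0)$. Let $\ell:=c_A(u)$ on $\bar\Omega\cap\{\rho\geq t\}\cap O_A$. This is consistent: if a point of $\bar\Omega\cap\{\rho\geq t\}$ has $x_i=0$, the midpoints of the edges in direction $i$ satisfy $\rho\geq r_0$, and $u$ does not jump along them. Being locally constant on a compact set, $\ell$ has a Lipschitz extension. Every pair with $|x-y|\geq t$ can be moved to a pair of opposite vertices without decreasing its distance, so $D_t(\ell)=0$. Subtracting $\ell\in T_{r_0}$ and taking positive and negative parts, we may assume that $u\geq0$ and that $u=0$ on $\Omega_{r_0}$.

Let $\Psi_k(x)_i:=x_i+k^{-1}x_i(1-|x_i|/L_i)$ for $k\geq2$. These maps are uniformly bi-Lipschitz. They strictly increase $\rho$ outside their common finite set of fixed points. Since $N\geq2$, there are cutoff functions $\zeta_k\to1$ which are bounded in $H^1$ and vanish near that set. Then $w_k:=\zeta_k\,(u\circ\Psi_k)$ vanishes near the compact set $\bar\Omega\cap\{\rho\geq r_0\}$, hence on some $\Omega_{t_k}$ with $t_k<r_0$. The functions $u_k:=\min(u,w_k)$ tend to $u$ in $L^2$, and $D_r(u_k)\lesssim D_r(u)+1$ by Lemma \ref{lem:bilip} and \eqref{eq:prod}.

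For $r$ close to $r_0$, every pair at distance $r$ has a point in $\Omega_{r_0}$. Otherwise a limit pair would satisfy $|x-y|=\rho(x)=\rho(y)=r_0$. Then $y$ would be farthest from $x$, hence a vertex, and $r_0=\rho(y)=d$. As $0\le u_k\le u$, we conclude that $D_r(u_k)\le D_r(u)$ for these $r$. Thus $(u_k)$ is bounded in $V$, and $u\in Z$ by (W).

\emph{Step 2: reduction in the case $r_0=d$.} Fix $A,B$ as above and a Lipschitz function $0\le\chi\le1$ which vanishes outside $U_A\cup U_B$ and equals $1$ near $A$ and $B$. Then $\chi\in T_d$, and multiplication by $\chi$ is bounded on $V$. Summing over the diagonals of the box, we see that it suffices to show $\chi(u-c)\in Z$ for some $c\in\R$.

Let $\zeta_t:=\min\{1,(a/t-2)^+\}$. These functions are bounded in $H^1$ as $t\to0$. If $r\mapsto J_r(U_A\times U_B)$ is $\mu$-integrable near $d$, then $\zeta_t\chi u$ is bounded in $V$ by \eqref{eq:prod} and the boundedness of $u$. In this case $\chi u\in Z$.

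Otherwise, since $u\in V$, there are $t_j\to0$ such that $\iint|u(x)-u(y)|^2\dd P_j\to0$, where $P_j$ is the normalized restriction of $J_{d-t_j}$ to $U_A\times U_B$. We may assume that medians of $u(x)$ with respect to $P_j$ converge to some $c$. Fix $\eps>0$ and put $v:=\chi(u-c-\eps)^+$. For large $j$, each of the events $v(x)=0$ and $v(y)=0$ has probability at least $1/3$. By \eqref{eq:m}, the marginals of $P_j$ have densities $\lesssim t_j^{-N}$. So there is $\kappa\in(0,\frac12)$, depending only on $\Omega$, such that for $t=t_j$ the set
\[
G_B:=\{y\in U_B:2\kappa t<a(y)<t,\ v(y)=0\}
\]
has measure at least $\kappa t^N$, and the same holds at $A$.

We will show that $v\in Z$. In the same way $\chi(u-c+\eps)^-\in Z$. Letting $\eps\to0$ and using (W) then gives $\chi(u-c)\in Z$. From now on $t=t_j$, and constants do not depend on $j$.

\emph{Step 3: the approximations.} Let $\psi(b):=b$ for $b\geq\kappa t$, and $\psi(b):=\kappa t+\kappa(b-\kappa t)/4$ for $b<\kappa t$. For $\tau\in I:=[-(3-\kappa)t,(3-\kappa)t]$ we define a map $\Phi_\tau$ which is the identity outside $U_A\cup U_B$ and keeps $\theta$ fixed inside. A depth $a\in[2t,3a_0/4]$ is replaced by $\psi(a+\tau)$ in $U_A$ and by $\psi(a-\tau)$ in $U_B$. On the remaining two depth intervals we interpolate affinely, fixing $0$ and $a_0$.

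The maps $\Phi_\tau$ are uniformly bi-Lipschitz and move points by $O(t)$. Hence $v_\tau:=v\circ\Phi_\tau\to v$ in $L^2$, uniformly in $\tau$. With a constant $\kappa_1\in(0,1)$ chosen in Step 5, set
\[
w(x):=\sup_{\lambda\geq0}\Big[\lambda-\frac1{\kappa_1t}\int_I(\lambda-v_\tau(x))^+\dd\tau\Big],\qquad z:=\zeta_tw .
\]
Thus $w(x)$ is the mean of the lowest values of $\tau\mapsto v_\tau(x)$, written as in \cite{RU}. The definition gives $0\le w\le\|v\|_\infty$ and $|w-v|\lesssim t^{-1}\int_I|v_\tau-v|\dd\tau$, as well as
\begin{align}
|w(x)-w(y)|^2&\lesssim t^{-1}\int_I|v_\tau(x)-v_\tau(y)|^2\dd\tau,\label{eq:w1}\\
w(x)^2&\lesssim t^{-1}\int_Ig(\tau)v_\tau(x)^2\dd\tau\quad\text{if }0\le g\le1,\ \int_Ig\geq\kappa_1t .\label{eq:w2}
\end{align}
For \eqref{eq:w2} use $(\lambda-v_\tau)^+\geq g\,(\lambda-v_\tau)$. In particular $z\to v$ in $L^2$, and $z=0$ on $\Omega_{d-2t}$.

By \eqref{eq:w1}, \eqref{eq:prod} and Lemma \ref{lem:bilip}, $D_r(z)\lesssim D_r(v)+1$ for $r>0$. Letting $r\to0$ and using Lemma \ref{lem:lsc} extends this to $r=0$. By (W), it remains to find $h_0>0$, independent of $t$, such that
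\begin{equation}\label{eq:goal}
\iint_{U_A\times U_B}|z(x)-z(y)|^2\dd J_r\lesssim D_r(v)\quad\text{for }r=d-h,\ 0<h\le h_0 .
\end{equation}
We may assume $h>2t$, since otherwise the left hand side vanishes.

\emph{Step 4: pairs with both depths at least $3t$.} Let $M_\tau$ be the set of neighbors $(x,y)\in U_A\times U_B$ with
\[
a(x),\,a(y)\geq2t,\qquad a(x)+\tau\geq\kappa t,\qquad a(y)-\tau\geq\kappa t .
\]
On $M_\tau$ the map $\Phi_\tau\times\Phi_\tau$ preserves the sum of the depths and changes each depth by a factor in $[\kappa/4,5/2]$. By \eqref{eq:depth}, for small $h$ we have
\[
h-a(x)\approx a(y)\approx a(\Phi_\tau y)\approx h-a(\Phi_\tau x),
\]
and likewise with $x$ and $y$ exchanged. By \eqref{eq:depth} and \eqref{eq:m}, the image of $J_r|_{M_\tau}$ thus satisfies the assumptions of Lemma \ref{lem:near}, with $K$ depending only on $\kappa$ and $\Omega$. So
\begin{equation}\label{eq:shift}
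\iint_{M_\tau}|v_\tau(x)-v_\tau(y)|^2\dd J_r\lesssim D_r(v).
\end{equation}
Neighbors with both depths at least $3t$ belong to every $M_\tau$, and $z=w$ at both points. Their contribution to \eqref{eq:goal} is controlled by \eqref{eq:w1} and \eqref{eq:shift}.

\emph{Step 5: the remaining pairs.} Pairs with both depths below $2t$ do not contribute. By symmetry it suffices to consider the set $M$ of neighbors $(x,y)\in U_A\times U_B$ with $a(x)\geq2t$ and $a(y)<3t$. Let $(x,y)\in M$ and $I':=[-3t/2,(3-\kappa)t]$. For $\tau\in I'$ we have $a(\Phi_\tau x)=a(x)+\tau$, and \eqref{eq:depth} gives
\begin{equation}\label{eq:sweep}
|\Phi_\tau x-y'|-r=a(y)-\tau-a(y')+O(ht)\quad\text{for }y'\in G_B .
\end{equation}
For small $h_0$ this is positive at the left end of $I'$ and negative at the right end. Hence the image of the Lipschitz map $(\tau,\theta)\mapsto\Phi_\tau x+r\theta$ on $I'\times\mathbb S^{N-1}$ covers $G_B$.

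Let $n(x'):=r^{-2}|\{\theta:x'+r\theta\in G_B\}|$, so that $n\le C_0t^{N-1}$. By the area formula,
\[
\int_{I'}n(\Phi_\tau x)\dd\tau\gtrsim|G_B|\geq\kappa t^N .
\]
Therefore $g(\tau):=\chi_{I'}(\tau)\,n(\Phi_\tau x)/(C_0t^{N-1})$ is admissible in \eqref{eq:w2} for a $\kappa_1$ depending only on $\Omega$. This fixes $\kappa_1$. We obtain
\[
z(x)^2\lesssim H(x):=t^{-N}\int_{I'}n(\Phi_\tau x)\,v(\Phi_\tau x)^2\dd\tau .
\]
If $a(y)<2t$, then $z(y)=0$. Let $a(y)\geq2t$. If $g(\tau)>0$, the left hand side of \eqref{eq:sweep} vanishes for some $y'\in G_B$. Then $a(y)-\tau\geq\kappa t$, so $(x,y)\in M_\tau$. Using \eqref{eq:w2} at $y$ with the same $g$, we find
\[
z(y)^2\lesssim H(x)+t^{-1}\int_I\chi_{M_\tau}(x,y)\,|v_\tau(x)-v_\tau(y)|^2\dd\tau .
\]
The integral of the last term over $M$ is controlled by \eqref{eq:shift}. The first marginal of $J_r|_M$ has density $\lesssim t^{N-1}$, and $v=0$ on $G_B$. Hence
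\[
\iint_MH(x)\dd J_r\lesssim\int_\Omega nv^2\dd x=\iint_{\Omega\times G_B}|v(x)-v(y)|^2\dd J_r\le D_r(v).
\]
This proves \eqref{eq:goal} and finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:box}}
By Theorem \ref{thm:comp} and Proposition \ref{prop:dense}, we have $V^0\subset\dom F\subset V$, and $F-E_{\mu,r_0}$ is a nonnegative quadratic form on $\dom F$ which vanishes on $V^0$. By the Cauchy--Schwarz inequality it is constant on cosets of $V^0$. These cosets are determined by the jumps along the critical edges. This proves the first assertion.

Let $N=2$. For $r_0<r_*$ all four values $c_A(u)$ agree, and for $r_0>r_*$ no edge is critical. For $r_0=r_*$ there is, up to sign, a single jump $j(u):=c_{(L_1,L_2)}(u)-c_{(L_1,-L_2)}(u)$. So every element of $\cE$ is in the list. By Proposition \ref{prop:pen} and (M2), it remains to show that $F_\lambda:=E_{\mu,r_*}+\lambda j^2$ lies in $\cE$ for $0<\lambda<\infty$.

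We may assume that $j\neq0$ on $V$. Since the range of $G_{F_0}$ is dense in $V$, there is $f$ with $j(G_{F_0}f)\neq0$. The function $\omega(F):=\min(\|\cdot-f\|^2+F)$ is continuous by (M1). Completing the square gives
\[
\omega(F_\lambda)=\omega(F_0)+\frac{\lambda\,j(G_{F_0}f)^2}{1+\lambda\|j\|_{V'}^2},
\]
which is strictly increasing for $\lambda\in[0,\infty]$.

Take $t_k\uparrow r_*$, and let $F_{k,\tau}$ be the energy of $\mu|_{[0,t_k)}+k\delta_{r_*}+\tau\delta_{t_k}$. Let $F_{k,\infty}$ be its supremum over $\tau\geq0$. Then $\tau\mapsto\omega(F_{k,\tau})$ is continuous on $[0,\infty]$, and $\omega(F_{k,0})\to\omega(F_0)$ by (M2). Functions in $\dom F_{k,\infty}$ are constant on $\Omega_{r_*}$, and this property passes to weak limits. Lemma \ref{lem:lsc}, applied to the minimizers, therefore gives $\liminf\omega(F_{k,\infty})\geq\omega(F_\infty)$.

For large $k$ we can thus choose a finite $\tau_k$ with $\omega(F_{k,\tau_k})=\omega(F_\lambda)$. The corresponding measures have type $(\mu,r_*)$. By Theorem \ref{thm:comp} and the first assertion, a subsequence of $(F_{k,\tau_k})$ converges to some $F_{\lambda'}$. Since $\omega(F_{\lambda'})=\omega(F_\lambda)$, we have $\lambda'=\lambda$. \qed

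\begin{thebibliography}{99}
\bibitem{A} H.~Attouch. \emph{Variational Convergence for Functions and Operators}. Pitman, 1984.
\bibitem{BE} J.~C. Bellido and A.~Evgrafov. A simple characterization of $H$-convergence for a class of nonlocal problems. arXiv:1903.11585.
\bibitem{BGPR} K.~Bogdan, T.~Grzywny, K.~Pietruska-Pa{\l}uba, and A.~Rutkowski. Extension and trace for nonlocal operators. arXiv:1710.05880.
\bibitem{BBM} J.~Bourgain, H.~Brezis, and P.~Mironescu. Another look at Sobolev spaces. In \emph{Optimal Control and Partial Differential Equations}. IOS Press, 2001.
\bibitem{BD} A.~Braides and G.~Dal Maso. Validity and failure of the integral representation of $\Gamma$-limits of convex non-local functionals. arXiv:2305.04679.
\bibitem{B} H.~Brezis. How to recognize constant functions. Connections with Sobolev spaces. \emph{Russian Math. Surveys} 57, 2002.
\bibitem{CS} M.~Camar-Eddine and P.~Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. \emph{Math. Models Methods Appl. Sci.} 12, 2002.
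\bibitem{DFKS} E.~Davoli, R.~Ferreira, C.~Kreisbeck, and H.~Sch\"onberger. Structural changes in nonlocal denoising models arising through bi-level parameter learning. \emph{Appl. Math. Optim.} 88:9, 2023.
\bibitem{DDM} M.~D'Elia, J.~C. De los Reyes, and A.~Miniguano-Trujillo. Bilevel parameter learning for nonlocal image denoising models. arXiv:1912.02347.
\bibitem{DSV} J.~C. De los Reyes, C.-B. Sch\"onlieb, and T.~Valkonen. The structure of optimal parameters for image restoration problems. \emph{J. Math. Anal. Appl.} 434, 2016.
\bibitem{FKV} G.~F. Foghem Gounoue, M.~Kassmann, and P.~Voigt. Mosco convergence of nonlocal to local quadratic forms. arXiv:1903.09610.
\bibitem{GS} L.~Gennaioli and G.~Stefani. Sharp conditions for the BBM formula and asymptotics of heat content-type energies. arXiv:2502.14655.
\bibitem{HK} G.~Holler and K.~Kunisch. Learning nonlocal regularization operators. arXiv:2001.09092.
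\bibitem{KRS} T.~Klimsiak, A.~Rozkosz, and L.~S{\l}omi\'nski. Stability of solutions to semilinear exterior Dirichlet problems under convergence of L\'evy symbols. arXiv:2610.07963.
\bibitem{M} U.~Mosco. Composite media and asymptotic Dirichlet forms. \emph{J. Funct. Anal.} 123, 2, 1994.
\bibitem{P1} A.~C. Ponce. An estimate in the spirit of Poincar\'e's inequality. \emph{J. Eur. Math. Soc.} 6, 2004.
\bibitem{P2} A.~C. Ponce. A new approach to Sobolev spaces and connections to $\Gamma$-convergence. \emph{Calc. Var. Partial Differential Equations} 19, 2004.
\bibitem{RU} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk} 2, 2000.
\end{thebibliography}
\end{document}
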